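# Evergreen — Amortizing Gibbs Sweeps in Exponential-Family Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A sweep of the Gibbs sampler for a mixture with $m$ clusters and $n$ observations evaluates $mn$ likelihoods. We show that this work can be shared between sweeps, with polynomial dependence on the dimension $d$. We assume bounded sufficient statistics, a Lipschitz and strongly convex log-partition function, and a log-concave prior. These bounds enter through one condition number $\kappa$. We do not count the parameter draws, which see the data only through cluster statistics.

From a warm start, after a setup pass, and for clusters of comparable size, we prove two amortized bounds in expectation. First, polynomially many steps of the parameter chain can be simulated to inverse-polynomial total variation error in time $\kappa n^{\epsilon}(md)^{O(1/\epsilon)}$ per sweep, for any fixed $\epsilon\in(0,1)$. Second, the whole sampler can be run exactly with $O(n+\kappa dm^2)$ likelihood evaluations per sweep and a table of size $O(mn)$. Starting from an arbitrary labeling adds a cost that grows as the square root of the run length. A damped sampler with the same posterior obeys both bounds with no condition on cluster sizes. We assume no separation, model fit, posterior concentration or mixing.

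## 1. Introduction

Algorithms that iterate over slowly changing objects seldom start each iteration from nothing. Molecular dynamics keeps neighbor lists (Verlet, 1967), and $k$-means keeps distance bounds (Elkan, 2003). The Gibbs sampler for a mixture

$$p(x)=\sum_{j=1}^m\pi_j f(x|\theta_j),\qquad f(x|\theta)=\exp\big(\langle\phi(x),\theta\rangle-g(\theta)\big),\quad\theta\in\mathbb R^d,\tag{1}$$

looks less suited to such reuse. It never comes to rest, and every sweep draws $n$ fresh labels from $mn$ fresh probabilities.

Zaheer et al. (2017) set the goal of reducing an iteration to $\tilde O(m+n)$, and suggested that still less might be possible. Their sampler, Canopy, treats each draw as a search in a cover tree. Its guarantee is polynomial in the expansion constant, hence exponential in the intrinsic dimension. It also contains a term exponential in the norm of the data.

We propose *Evergreen*, which performs no search. Its cost for $T$ sweeps depends on three quantities, defined with the standing assumptions in Sec. 2.1.

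- The condition number $\kappa$ is $1+4R^2$ for unit-variance Gaussians whose data and means lie in a ball of radius $R$.
- The imbalance $b$ is roughly the average cluster size divided by the harmonic mean of the sizes. For the damped sampler, $b=1$ on every data set.
- The entropy drop $K$ is the decrease of the KL divergence to the posterior during the run. It is $0$ at stationarity. It is at most $n(\kappa+\log m+1/\alpha)$ from any initial labeling, where $\alpha$ is the Dirichlet parameter.

For fixed $\epsilon,c$ and $T\le n^c$, Evergreen I produces the entire parameter trajectory to total variation error $n^{-c}$ in expected time

$$O_{\epsilon,c}\Big(n^{\epsilon}(md)^{O(c/\epsilon)}\big(n+\kappa bT+\sqrt{\kappa bnKT}\big)\Big).$$

When $m,d,\kappa,b,K$ are $n^{o(1)}$, it therefore simulates $n$ sweeps for nearly the price of one.

Evergreen II produces labels and parameters with exactly the law of the Gibbs sampler. It keeps a table of size $O(mn)$, and its expected number of likelihood evaluations is

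$$O\big(mn+(n+\kappa bdm^2)T+m\sqrt{\kappa bnKT}\big).$$

In a long run with $n\ge\kappa bdm^2$, this is $O(1)$ evaluations per label, in any dimension.

Both methods rest on one fact about the chain. A cluster with $k$ points moves by about $\sqrt{d/k}$ in a sweep, so it could conceivably travel a unit distance in $\sqrt{k/d}$ sweeps. We prove that on average it needs about $k/d$ sweeps, and that any faster motion is paid for by a drop in relative entropy. Cached likelihoods therefore last a long time. To go below $n$, we replace the labels of a block of observations by a single variable with few values, and do so recursively. Summaries of large blocks expire sooner, but they are cheaper to rebuild by nearly the same factor.

The paper thus has three parts: the tree of summaries (Sec. 3.1), the exact sampler (Sec. 3.2), and the bound on movement from which both running times follow (Sec. 4).

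## 2. Background

We fix the model and collect the tools. Throughout, $C$ denotes an absolute constant that may change from line to line, and $\|\cdot\|$ is the Euclidean norm.

### 2.1. Mixture Models and Gibbs Sampling

Let $2\le m\le n$. The data $x_1,\dots,x_n$ are fixed and need not come from the model.

**Assumption A.** The parameters lie in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. For some $R,\lambda>0$, we have $\|\phi(x_i)\|\le R$ for all $i$, and $\|\nabla g\|\le R$ and $\nabla^2g\succeq\lambda I$ on $\Theta$. Under the prior, the $\theta_j$ are independent with a log-concave density $h$ on $\Theta$. Independently, $\pi$ is symmetric Dirichlet with parameter $\alpha>0$.

Put $\kappa=1+4R^2/\lambda$. We use unnormalized weights $w_j>0$ and labels $z_i$, with joint density

$$\Pi(w,\theta,z)\propto\prod_j w_j^{\alpha-1}e^{-w_j}h(\theta_j)\prod_i w_{z_i}f(x_i|\theta_{z_i}).$$

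With $\pi=w/\sum_jw_j$, the triple $(\pi,\theta,z)$ has the usual posterior law. We describe cluster $j$ by $Y_j=(\log w_j,\sqrt\lambda\,\theta_j)$. By Assumption A and Cauchy–Schwarz,

$$\Big|\log\frac{w_jf(x_i|\theta_j)}{w'_jf(x_i|\theta'_j)}\Big|\le\Big|\log\frac{w_j}{w_j'}\Big|+2R\|\theta_j-\theta_j'\|\le\sqrt\kappa\,\|Y_j-Y_j'\|.\tag{2}$$

**Plain sweep.** Draw the labels independently with $\Pr(z_i=j)\propto w_jf(x_i|\theta_j)$. Then draw $Y$ from $\Pi(\cdot|z)$. This is the textbook sampler (Diebolt & Robert, 1994). We set $Z=z$ and $k_j=n_j+1$, where $n_j$ is the size of cluster $j$.

**Damped sweep.** Let $\tau=n/m$. Along with the labels, draw $a_j\sim N(Y_j,\tau^{-1}I)$ independently, and extend $\Pi$ to include these variables. Then draw $Y$ from

$$\Pi(dY|z,a)\propto \Pi(dY|z)\prod_je^{-\tau\|Y_j-a_j\|^2/2}.$$

We set $Z=(z,a)$ and $k_j=\tau$. The auxiliary variable is that of the proximal sampler (Lee et al., 2021), and it leaves the posterior unchanged. Sec. 4.4 compares the two sweeps.

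In either case a run consists of $Y^0$ followed by $Z^t\sim\Pi(\cdot|Y^{t-1})$ and $Y^t\sim\Pi(\cdot|Z^t)$ for $t=1,\dots,T$. Given $Z$, the $Y_j$ are independent under $\Pi$. Write $\mathrm{KL}(X)$ for the divergence of the law of $X$ from the corresponding marginal of $\Pi$, and assume $\mathrm{KL}(Y^0)<\infty$. Define

$$K=\mathrm{KL}(Y^0)-\mathrm{KL}(Y^T),\qquad V=\sum_{t=1}^T\sum_{j=1}^m\mathbb E\frac1{k_j^t},\qquad b=\frac{nV}{m^2T}.\tag{3}$$

The damped sampler has $b=1$. The plain sampler has $b\ge n/(n+m)\ge1/2$, by convexity. Our algorithms do not need to know $K$ or $b$.

Real arithmetic, elementary functions, and uniform or Gaussian random numbers have unit cost. Like an ordinary implementation, our algorithms draw $Y$ once per sweep from the cluster statistics and compute each $g(\theta_j)$ once. We do not count this common step.

### 2.2. Log-Concave Measures

A law $P$ is $\beta$-strongly log-concave if it has density $e^{-U}$ on a convex set, with $U-\frac\beta2\|\cdot\|^2$ convex. We use two standard facts.

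**(F1)** Such a law has covariance at most $I/\beta$ (Brascamp & Lieb, 1976). Any law $Q$ can be coupled to it so that $\mathbb E\|X-X'\|^2\le2\,\mathrm{KL}(Q\|P)/\beta$ (Otto & Villani, 2000; Bobkov & Ledoux, 2000).

**(F2)** If $X$ is any norm of a log-concave random vector, then $\Pr(X>t\,\mathbb EX)\le Ce^{-t/C}$ for all $t>0$ (Borell, 1974).

**Lemma 1.** *Let $P$ be the law of $Y_j$ given $Z$ under $\Pi$, and suppose $k_j\ge3$. Then $P$ is log-concave and $\mathbb E_P\|Y_j-\mathbb E_PY_j\|^2\le Cd/k_j$. Any law $Q$ can be coupled to $P$ so that*

$$\mathbb E\min(1,\|Y_j-Y_j'\|)\le C\sqrt{\mathrm{KL}(Q\|P)/k_j}.$$

*Proof.* Given $z$, the vector $\sqrt\lambda\,\theta_j$ is $n_j$-strongly log-concave. It is independent of $w_j\sim\mathrm{Gamma}(\alpha+n_j)$, and $u=\log w_j$ has the log-concave density $\propto e^{(\alpha+n_j)u-e^u}$. In the damped case $P$ is therefore $\tau$-strongly log-concave, and (F1) applies.

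In the plain case $n_j\ge2$, and both $\mathrm{Var}(\log w_j)$ and $\mathbb E[1/w_j]$ are at most $1/(n_j-1)$. This gives the variance bound. The density of $\sqrt{2w_j}$ is $\propto s^{2(\alpha+n_j)-1}e^{-s^2/2}$, so $(\sqrt{2w_j},\sqrt{\lambda n_j}\,\theta_j)$ is $1$-strongly log-concave. By (F1) there is a coupling with

$$\mathbb E\Big[2\big(\sqrt{w_j}-\sqrt{w_j'}\big)^2+\lambda n_j\|\theta_j-\theta_j'\|^2\Big]\le2\,\mathrm{KL}(Q\|P),$$

where the unprimed variables have law $P$. Now apply $\min(1,|\log(w'/w)|)\le4|\sqrt{w'}-\sqrt w|/\sqrt w$ and Cauchy–Schwarz. ∎

### 2.3. Tilting and Recombination

For a finitely supported positive measure $\nu$ on $\mathbb R^D$, let $\nu^\eta$ be the probability measure proportional to $e^{\langle\eta,y\rangle}\nu(dy)$. Tilting commutes with convolution: $(\nu_1*\nu_2)^\eta=\nu_1^\eta*\nu_2^\eta$.

Let $\mathcal F$ be a space of functions of dimension at most $M$ that contains the constants. Any finitely supported law can be reweighted onto at most $M$ of its atoms without changing the integral of any $F\in\mathcal F$. Indeed, while more than $M$ atoms remain, they carry a nonzero signed measure that annihilates $\mathcal F$. We add a multiple of it until some weight reaches zero. This is Carathéodory's argument, also called recombination (Litterer & Lyons, 2012). It is deterministic and takes polynomial time.

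If $\mathcal F$ is invariant under translations, agreement on $\mathcal F$ is preserved by convolution. We can then reduce a long convolution by recombining after each factor.

## 3. Our Approach

We treat a moderate number of clusters in Sec. 3.1 and a large number in Sec. 3.2.

### 3.1. Evergreen I: Moderate number of clusters

We use the lifting of Zaheer et al. (2017), which makes the log-likelihood linear. Let $D=m(d+1)$. Let $s_{ij}\in\mathbb R^D$ have $j$-th block $(1,\phi(x_i)/R)$ and all other blocks zero. Let $\eta=\eta(Y)$ have $j$-th block $(\log w_j-g(\theta_j),R\theta_j)$. Then $e^{\langle\eta,s_{ij}\rangle}=w_jf(x_i|\theta_j)$, and as in (2),

$$\|\eta(Y)-\eta(Y')\|_1\le\sqrt{d\kappa}\sum_j\|Y_j-Y_j'\|.\tag{4}$$

The parameter draw depends on the labels only through $S=\sum_is_{iz_i}$. The first coordinate of block $j$ of $S$ is the *count* $n_j$. Our task is to draw a substitute for $S$ that the parameter draw cannot distinguish from it.

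**Constants.** Fix $\epsilon\in(0,1)$ and $c\ge1$. Set

$$\Gamma=\lceil n^{\epsilon/5}\rceil,\qquad q=\lceil5(2c+5)/\epsilon\rceil,\qquad\delta=\Gamma^{-q}\le n^{-2c-5},$$

$$\Lambda=2\log(2D/\delta),\qquad r_l=(\Gamma\Lambda)^{l/2},\qquad\rho(k)=\frac{c_0\sqrt k}{md\sqrt\kappa}.$$

Here $c_0\in(0,1]$ is the absolute constant of Lemma 4.

If $D>n$, or if $n$ is below a constant depending on $\epsilon$ and $c$, we use ordinary sweeps. These cost $O_{\epsilon,c}(D^2)$ each, which is within the claimed bound. So assume that $D\le n$ and that $n$ is large. Then $\Lambda=O_{\epsilon,c}(\log n)$, $\Lambda\le\Gamma$ and $\Gamma^2\le n$.

**Summary tree.** The observations, in any order, are the nodes of level $0$. Level $l$ groups the nodes of level $l-1$ into consecutive sets of $\Gamma$, the last possibly smaller, so it has $\lceil n/\Gamma^l\rceil$ nodes. The root is at level $L=\lceil\log_\Gamma n\rceil\le\lceil5/\epsilon\rceil$. There are at most $n$ internal nodes.

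Each node $v$ stores a measure $\nu_v$. Leaf $i$ stores the counting measure on $\{s_{i1},\dots,s_{im}\}$, so the true law of $S$ is $\nu_1^\eta*\dots*\nu_n^\eta$. For an internal node, $\gamma_v$ denotes the convolution of its children's measures. It is never formed explicitly.

Let $\mathcal F_l$ be spanned by the polynomials of degree at most $q$ and the $2D$ functions $y\mapsto\exp(\pm2\Lambda y_p/r_l)$, where $p$ ranges over the coordinates. This space is translation invariant, and its dimension is at most

$$M=\binom{D+q}{q}+2D=(md)^{O(q)}.$$

**Building level $l\ge1$.** Record the current $\eta$ as $\eta_l$. For each node $v$ of the level:

1. By recombination, find a law $\sigma_v$ on at most $M$ atoms of $\gamma_v$ that agrees with $\gamma_v^{\eta_l}$ on $\mathcal F_l$.
2. Delete the atoms at $\ell_\infty$ distance more than $r_l/2$ from the mean of $\sigma_v$.
3. Store $\nu_v(y)=e^{-\langle\eta_l,y\rangle}\sigma_v(y)$ on the remaining atoms.

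Initially we build all levels from the bottom up.

**One sweep.**

1. Call level $l\ge1$ *stale* if $\|\eta-\eta_l\|_1>1/(\Gamma^2r_{l-1})$. If some level is stale, rebuild the lowest such level and then every level above it.
2. In the damped case put $\hat k=\tau$. In the plain case let $4\hat k$ be the smallest of the $m$ mean counts under $\nu_{\rm root}^\eta$.
3. Let $l^*$ be the largest $l\in\{1,\dots,L\}$ with $\Gamma^2r_{l-1}\le\rho(\hat k)$, or $0$ if there is none.
4. Draw independently from $\nu_v^\eta$ for each node $v$ of level $l^*$. Pass the sum to the parameter draw in place of $S$, together with a fresh $a$ in the damped case.

After step 1, no level is stale and every internal node was built from its present children. Each atom of $\nu_v$ is the statistic of some labeling of the observations below $v$. The parameter draw thus always receives a legitimate input.

### 3.2. Evergreen II: Large number of clusters

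When $m$ is large, the factor $(md)^{O(q)}$ is too expensive, and we cache likelihoods instead. For each cluster we keep an anchor $\bar Y_j$, initially $Y_j^0$, and the values $u_{ij}=\bar w_jf(x_i|\bar\theta_j)$. Each row $(u_{ij})_{j\le m}$ is held in a binary tree of partial sums, which supports sampling and updates in time $O(\log m)$. A sweep runs as follows.

1. For each $j$ with $\|Y_j-\bar Y_j\|>\kappa^{-1/2}$, set $\bar Y_j=Y_j$ and recompute $u_{1j},\dots,u_{nj}$.
2. For each $i$, propose $j$ with probability proportional to $u_{ij}$. Accept it as $z_i$ with probability $w_jf(x_i|\theta_j)/(e\,u_{ij})$. Repeat until a proposal is accepted.
3. Accumulate the cluster statistics, draw $a$ in the damped case, and draw $Y$.

## 4. Theoretical Analysis

The main question is how often the stored information expires. We answer it first, and then analyze each algorithm.

### 4.1. Movement of the parameters

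For a sequence $y=(y^0,\dots,y^T)$, let $J_r(y)$ be the largest number of pairs $s_1<t_1\le s_2<t_2\le\cdots$ with $\|y^{t_i}-y^{s_i}\|>r$. This number is unchanged by time reversal, and $J_{r+r'}(y+y')\le J_r(y)+J_{r'}(y')$. The following jump inequality is classical (see Pisier & Xu, 1988).

**Lemma 2.** *A square-integrable vector martingale $X$ satisfies $\mathbb EJ_r(X)\le4r^{-2}\sum_t\mathbb E\|X^t-X^{t-1}\|^2$.*

*Proof.* Let $\zeta_0=0$, and let $\zeta_{i+1}$ be the first time after $\zeta_i$ at which $X$ is more than $r/2$ from $X^{\zeta_i}$. If $(s,t]$ contains no $\zeta_i$, then $\|X^t-X^s\|\le r$. Hence

$$J_r(X)\le4r^{-2}\sum_i\|X^{\zeta_{i+1}\wedge T}-X^{\zeta_i\wedge T}\|^2.$$

These increments are orthogonal by optional stopping. The sum therefore has expectation $\mathbb E\|X^T-X^0\|^2=\sum_t\mathbb E\|X^t-X^{t-1}\|^2$. ∎

At stationarity, $Y^{t-1}$ and $Y^t$ have the same conditional law given $Z^t$. Their difference is then a forward martingale increment minus a backward one. Away from stationarity there is an error, which we charge to entropy.

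**Entropy.** Let $Q_j^t$ be the actual conditional law of $Y_j^{t-1}$ given $Z^t$. Let $P_j^t$ be the law of $Y_j$ under $\Pi(\cdot|Z^t)$, and put $H_j^t=\mathrm{KL}(Q_j^t\|P_j^t)$. Since $Z^t$ is drawn from $\Pi(\cdot|Y^{t-1})$, the chain rule gives

$$\mathrm{KL}(Y^{t-1})=\mathrm{KL}(Y^{t-1},Z^t)=\mathrm{KL}(Z^t)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y^{t-1}|Z^t)\,\big\|\,\Pi(\cdot|Z^t)\big).$$

Data processing gives $\mathrm{KL}(Z^t)\ge\mathrm{KL}(Y^t)$. The last term is at least $\sum_j\mathbb EH_j^t$, because $\Pi(\cdot|Z^t)$ is a product measure. Summing over $t$,

$$\sum_{t,j}\mathbb EH_j^t\le K.\tag{5}$$

**Decomposition.** Fix $j$. Let $I^t$ indicate that $k_j^t\ge3$, and let $\mu^t$ be the mean of $P_j^t$. Take random variables $U^t$ independent of each other and of the run. When $I^t=1$, construct $\tilde Y^t$ from $(Y_j^{t-1},Z^t,U^t)$ so that, given $Z^t$, the pair $(\tilde Y^t,Y_j^{t-1})$ is the coupling of $P_j^t$ and $Q_j^t$ from Lemma 1. Otherwise put $\tilde Y^t=\mu^t$. Then

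$$Y_j^t-Y_j^{t-1}=I^t(Y_j^t-\mu^t)-I^t(\tilde Y^t-\mu^t)+\xi^t,\tag{6}$$

where $\xi^t=I^t(\tilde Y^t-Y_j^{t-1})+(1-I^t)(Y_j^t-Y_j^{t-1})$.

The first term of (6) is a martingale difference in forward time. For the second, let $\mathcal G_t$ be generated by $Z^t$, $Y^t$ and $(Z^s,Y^s,U^s)_{s>t}$. The second terms at times $s>t$ are $\mathcal G_t$-measurable. By the Markov property, $(Y^{t-1},U^t)$ is conditionally independent of $\mathcal G_t$ given $Z^t$. Hence $\mathbb E[I^t(\tilde Y^t-\mu^t)\mid\mathcal G_t]=0$, and the second term is a martingale difference in reversed time.

**Counting moves.** Let $0<r\le1$. By Lemma 1, each of the two martingale differences has second moment at most $Cd\,\mathbb E[1/k_j^t]$. By Lemma 2, the partial sums of each satisfy

$$\mathbb EJ_{r/3}\le Cd\,r^{-2}\sum_t\mathbb E[1/k_j^t].$$

If the sum of the $\xi^t$ over an interval has norm above $r/3$, then $\sum\min(1,\|\xi^t\|)\ge r/3$ over that interval. So the partial sums of $\xi$ have $J_{r/3}\le(3/r)\sum_t\min(1,\|\xi^t\|)$. By Lemma 1 and $1-I^t\le3/k_j^t$,

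$$\mathbb E\min(1,\|\xi^t\|)\le C\,\mathbb E\sqrt{H_j^t/k_j^t}+3\,\mathbb E[1/k_j^t].$$

Add the three contributions and sum over $j$. Cauchy–Schwarz and (5) bound $\sum_{t,j}\mathbb E\sqrt{H_j^t/k_j^t}$ by $\sqrt{KV}$. We have proved the following.

**Theorem 1.** *Under Assumption A, for the plain or damped sampler with $\mathrm{KL}(Y^0)<\infty$ and every $0<r\le1$,*

$$\sum_{j=1}^m\mathbb EJ_r(Y_j^0,\dots,Y_j^T)\le C\left(\frac{dV}{r^2}+\frac{\sqrt{KV}}{r}\right).$$

### 4.2. Evergreen I

**Construction.** We check by induction that a node of level $l$ has a nonempty support of $\ell_\infty$ diameter at most $r_l$. At a leaf, each coordinate takes at most one nonzero value, of size at most $1=r_0$.

At level $l\ge1$, Hoeffding's lemma for the independent children shows that, under $\gamma_v^{\eta_l}$,

$$\log\mathbb E\exp\Big(\pm\frac{2\Lambda}{r_l}(y_p-\mathbb Ey_p)\Big)\le\frac{4\Lambda^2}{r_l^2}\cdot\frac{\Gamma r_{l-1}^2}{8}=\frac\Lambda2.$$

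The same holds under $\sigma_v$, because $\mathcal F_l$ contains the linear functions and these exponentials. By Markov's inequality, the deleted mass is at most $2De^{\Lambda/2-\Lambda}=\delta$. What remains has diameter at most $r_l$, which completes the induction. In particular, the support of $\gamma_v$ has diameter at most $\Gamma r_{l-1}$.

**Error at one node.** A summary is accurate for test functions that vary slowly on the scale of its block.

**Lemma 3.** *Consider the tree after step 1 of a sweep. Let $v$ be a node of level $l\ge1$, and let $y_0$ be an atom of $\gamma_v$. Let $F$ be holomorphic near the polydisc $\{y\in\mathbb C^D:\|y-y_0\|_\infty\le\Gamma^2r_{l-1}\}$, with $|F|\le1$ on it. Then $|\int F\,d\nu_v^\eta-\int F\,d\gamma_v^\eta|\le C\delta$.*

*Proof.* Put $E(y)=e^{\langle\eta-\eta_l,\,y-y_0\rangle}$ and $G=FE$. The level is not stale, so $e^{-1}\le|E|\le e$ on the polydisc.

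For an atom $y$ of $\gamma_v$, the function $\zeta\mapsto G(y_0+\zeta(y-y_0))$ is holomorphic and bounded by $e$ for $|\zeta|\le\Gamma$. By Cauchy's estimates, the Taylor polynomial of $G$ at $y_0$ of degree $q$ differs from $G(y)$ by at most $e\sum_{i>q}\Gamma^{-i}\le e\delta$.

This polynomial has the same integral under $\gamma_v^{\eta_l}$ and $\sigma_v$. Also, $\sigma_v$ is within total variation distance $\delta$ of $\nu_v^{\eta_l}$. Therefore

$$\Big|\int G\,d\nu_v^{\eta_l}-\int G\,d\gamma_v^{\eta_l}\Big|\le4e\delta,$$

and the same holds with $E$ in place of $G$. Finally, $\int F\,d\nu_v^\eta=\int G\,d\nu_v^{\eta_l}\big/\int E\,d\nu_v^{\eta_l}$, and likewise for $\gamma_v$. Both denominators are at least $e^{-1}$. ∎

**Smoothing.** The parameter draw turns every event into such a test function.

**Lemma 4.** *For a small enough absolute constant $c_0$, the following holds. Fix a measurable set $B$, and fix $a$ in the damped case. Let $S$ be the statistic of a labeling, and suppose that $k_j\ge k\ge3$ for all $j$. Then there is a holomorphic function $F$ on $\{\|u\|_\infty<2\rho(k)\}$ with $|F|\le3$ such that $F(u)=\Pi(Y\in B\mid S+u,a)$ whenever $S+u$ is the statistic of a labeling.*

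*Proof.* Take expectations under $\Pi(\cdot|S,a)$, ignoring $a$ in the plain case. Put

$$X=\sqrt{d\kappa}\sum_j\|Y_j-\mathbb EY_j\|,\qquad W_u=\exp\langle\eta(Y)-\eta(\mathbb EY),u\rangle.$$

By Lemma 1, $X$ is a norm of a log-concave vector, and $\mathbb EX\le Cmd\sqrt{\kappa/k}=Cc_0/\rho(k)$. By (F2), $\mathbb Ee^{2\rho(k)X}\le3/2$ once $c_0$ is small.

By (4), $|W_u-1|\le e^{\|u\|_\infty X}-1$ for complex $u$. On the stated polydisc, $\mathbb E[1_BW_u]$ and $\mathbb EW_u$ are thus holomorphic. The first has modulus at most $3/2$, and the second has modulus at least $1/2$. Let $F$ be their ratio. It has the required values because $\Pi(dY|S+u,a)\propto W_u\,\Pi(dY|S,a)$. ∎

**Error of a sweep.** Fix the past and the current $\eta$. A *cut* is a set of nodes whose sets of leaves partition the data. Its law is the convolution of the $\nu_v^\eta$ over its nodes. Replacing a node by its children replaces $\nu_v^\eta$ by $\gamma_v^\eta$. At most $n$ such replacements turn any cut into the set of leaves, whose law is the true law of $S$.

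First apply Lemma 3 to the functions $(y-y_0)_p/(\Gamma^2r_{l-1})$. We have $\Gamma^2\le n$ and $r_{l-1}\le\Gamma^{l-1}<n$, so

$$\text{every cut has mean within }C\delta n^3\le\tfrac12\text{ of }\mathbb E[S\mid Y]\text{ in }\ell_\infty.\tag{7}$$

If $l^*=0$, the sweep is exact. Otherwise put $r=\Gamma r_{l^*-1}$. Step 3 gives $\hat k\ge\rho(\hat k)^2\ge\Gamma^2r^2\ge\Gamma^3r$. We refine the cut formed by level $l^*$ down to the leaves. Every node that occurs has support of diameter at most $r$.

In the plain case we must rule out small counts. Under any of these cuts, a count is a sum of independent nonnegative variables $X_v$ of range at most $r$. By (7), its mean $\mu$ is at least $4\hat k-1\ge3\hat k$.

The variables $X_v'=X_v-\min X_v$ are nonnegative and satisfy $\sum_v\mathbb E(X_v')^2\le r\mu$. Such a sum falls $s$ below its mean with probability at most $\exp\big(-s^2/(2\sum_v\mathbb E(X_v')^2)\big)$ (Maurer, 2003). With $s=\mu/3$ this is at most $e^{-\mu/(18r)}\le e^{-\Gamma^3/6}$. Hence

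$$\Pr(\text{some count is below }2\hat k)\le me^{-\Gamma^3/6}\le\delta.\tag{8}$$

Now consider one replacement, at a node $v$ of level $l\le l^*$. Fix an atom $y_0$ of $\nu_v$. Condition on the sum $S_-$ of the other nodes of the cut, and on $a$ in the damped case.

In the plain case, (8) shows that all counts of $S_-+y_0$ are at least $2\hat k-r\ge\hat k$, except with probability $\delta$. In the damped case $k_j=\hat k$ always. Lemma 4 therefore applies at $S_-+y_0$ with $k=\hat k$. Since $\Gamma^2r_{l-1}\le\rho(\hat k)$, Lemma 3 applies to $y\mapsto F(y-y_0)/3$.

Each replacement thus changes the probability that the new $Y$ lies in $B$ by at most $C\delta$. The total variation error of a sweep is at most $Cn\delta$, whatever the past. Coupling the sweeps one at a time bounds the error of the trajectory by

$$CTn\delta\le n^{-c}\qquad\text{for }T\le n^c.\tag{9}$$

**Rebuilding.** The state of the tree and the levels $l^*$ are deterministic functions of the trajectory. So is the resulting bound on the running time, which never exceeds $(T+1)nM^{O(1)}$. By (9) and $T^2n^2\delta\le1$, we may compute its expectation under the true chain, with additive error $M^{O(1)}$.

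Rebuilding level $l$ and all higher levels costs $n\Gamma^{1-l}M^{O(1)}$. Suppose level $l$ is stale. By (4), since that level was last built some $Y_j$ has moved by more than

$$r'=\big(m\sqrt{d\kappa}\,\Gamma^2r_{l-1}\big)^{-1}\le1.$$

These time intervals do not overlap, so level $l$ is stale at most $\sum_jJ_{r'}(Y_j)$ times. Apply Theorem 1, using $r_{l-1}\le r_{l-1}^2\le\Gamma^{l-1}\Lambda^L$. The factor $\Gamma^{l-1}$ cancels against the cost of a rebuild. The expected cost charged to each level is at most

$$\Gamma^4\Lambda^LM^{O(1)}\,n\big(\kappa V+\sqrt{\kappa KV}\big).\tag{10}$$

**Sampling.** The rest of sweep $t$ costs $\lceil n\Gamma^{-l^*}\rceil M^{O(1)}$. If $l^*=L$, this is $M^{O(1)}$. Otherwise $\Gamma^2r_{l^*}>\rho(\hat k)$. Together with $\Gamma^{-l^*}\le1$, this gives

$$\Gamma^{-l^*}\le\frac{C\,\Gamma^4\Lambda^Lm^2d^2\kappa}{\hat k+1}.$$

Moreover, $1/(\hat k+1)\le4\sum_j\mathbb E[1/k_j^t\mid Y^{t-1}]$. This is immediate in the damped case. In the plain case, (7) provides a cluster $j$ with $\mathbb E[k_j^t\mid Y^{t-1}]\le4(\hat k+1)$, and Jensen's inequality applies. The total expected cost of sampling is therefore at most $\Gamma^4\Lambda^LM^{O(1)}(T+\kappa nV)$.

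Add this to the initial cost $nM^{O(1)}$ and to (10) for each of the $L$ levels. Since $nV=bm^2T$, $b\ge1/2$ and $L\Gamma^4\Lambda^L=O_{\epsilon,c}(n^\epsilon)$, we obtain our first running time.

**Theorem 2.** *Let Assumption A hold, and consider the plain or damped sampler with $\mathrm{KL}(Y^0)<\infty$. Fix $\epsilon\in(0,1)$ and $c\ge1$, and let $T\le n^c$. Evergreen I outputs a sequence whose law is within total variation distance $n^{-c}$ of the law of $(Y^0,\dots,Y^T)$. Apart from the $T$ parameter draws, its expected running time is*

$$O_{\epsilon,c}\Big(n^\epsilon(md)^{O(c/\epsilon)}\big(n+\kappa bT+\sqrt{\kappa bnKT}\big)\Big).$$

### 4.3. Evergreen II

**Rejections.** After step 1, (2) gives $e^{-1}\le w_jf(x_i|\theta_j)/u_{ij}\le e$ for all $i,j$. Every acceptance probability thus lies in $[e^{-2},1]$. The accepted labels are independent with exactly the required laws, and each takes at most $e^2$ proposals in expectation.

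**Refreshes.** The initial table takes $mn$ evaluations. Cluster $j$ is refreshed at most $J_{1/\sqrt\kappa}(Y_j)$ times, at $n$ evaluations each. The trajectory has the law of the Gibbs sampler, so Theorem 1 bounds the expected total by $Cn(\kappa dV+\sqrt{\kappa KV})$. Substituting $V=bm^2T/n$ gives our second running time.

**Theorem 3.** *Let Assumption A hold, and consider the plain or damped sampler with $\mathrm{KL}(Y^0)<\infty$. For every $T$, Evergreen II outputs $(Z^t,Y^t)_{t\le T}$ with exactly the law of that sampler. Its expected number of likelihood evaluations is at most*

$$C\big(mn+(n+\kappa bdm^2)\,T+m\sqrt{\kappa bnKT}\big).$$

*Apart from the $T$ parameter draws, its expected running time is $O(d+\log m)$ times this bound. Its table takes $O(mn)$ space.*

### 4.4. The quantities in the bounds

**Warm starts.** If $K=O(md)$, the AM–GM inequality absorbs the square-root term in Theorems 2 and 3 into the other terms. This does not require the chain to have mixed. It is enough that its finite divergence from the posterior has nearly stopped falling.

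**Arbitrary starts.** Choose any labeling $z$ and draw $Y^0\sim\Pi(\cdot|z)$. Then $K\le-\log\Pi(z)$ by data processing.

Assumption A gives $\mathrm{diam}\,\Theta\le2R/\lambda$, so each $\log f(x_i|\cdot)$ varies by at most $\kappa$ on $\Theta$. The marginal likelihoods of two labelings therefore differ by a factor of at most $e^{n\kappa}$. By Jensen's inequality, the prior probability of $z$ is at least $\exp(n\,\mathbb E\log\pi_1)$, and $\mathbb E\log\pi_1\ge-\log m-1/\alpha$. Hence

$$K\le n(\kappa+\log m+1/\alpha).$$

The extra cost of such a start grows only as $\sqrt T$ passes over the data.

**Imbalance.** If every cluster keeps at least $\beta n/m$ points, then $b\le1/\beta$. Balance also holds on average when the data come from the model, $\alpha>1$, and the chain is stationary. In that case $z^t$ has its prior law, $\mathbb E[1/(n_j+1)\mid\pi]\le1/((n+1)\pi_j)$, and $\mathbb E[1/\pi_j]=(m\alpha-1)/(\alpha-1)$. The average of $b$ is then at most $\alpha/(\alpha-1)$.

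**Damping.** The Dirichlet forms of the plain and damped chains on $Y$ are $\mathbb E\,\mathrm{Var}(F|z)$ and $\mathbb E\,\mathrm{Var}(F|z,a)$. If $\Pi(\cdot|z)$ has Poincaré constant $C_z$, the spectral gap bound for the proximal sampler (Chen et al., 2022) gives

$$\mathbb E[\mathrm{Var}(F|z,a)\mid z]\ge\frac{\mathrm{Var}(F|z)}{1+\tau C_z}.$$

Suppose the smallest cluster has $n_{\min}\ge2$ points. The Poincaré constant of $\sqrt\lambda\,\theta_j$ is at most $1/n_j$ (Brascamp & Lieb, 1976). That of $\log w_j$ is at most $12$ times its variance (Bobkov, 1999). By tensorization, $C_z\le C/n_{\min}$. Damping thus costs only a constant factor in the contribution of balanced labelings. On unbalanced labelings it can slow the chain.

## 5. Discussion

Under Assumption A, the $mn$ likelihoods of a Gibbs sweep need not be recomputed in each sweep. With many points per cluster, a long exact run costs a constant number of evaluations per label. If only parameters are wanted and a tiny error is allowed, even the dependence on $n$ nearly disappears.

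The results are theoretical and have limits. Theorem 3 improves on ordinary sweeps only when $n/m\gg\kappa bd$. The exponent of $md$ in Theorem 2 is large. Both bounds are amortized, and neither bounds the mixing time.

**Related works.** Canopy (Zaheer et al., 2017) belongs to a line of work that reduces sampling and softmax computation to search (Mussmann et al., 2017; Zharkov et al., 2026). These methods inherit the cost of the search structure, and recent temperature-free bounds are for fixed dimension (Huang & Chen, 2026). Theorem 3 avoids that cost by using the dynamics of the sampler.

Refreshing cached values when an object has moved goes back to Verlet (1967) and Elkan (2003). Li et al. (2014) use stale alias tables inside Metropolis–Hastings, which changes the chain. The mechanism of Evergreen II is of this familiar kind. Our contribution there is the proof that refreshes are rare.

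Subsampling methods reduce the dependence on $n$ by running a different chain. Cornish et al. (2019) preserve the posterior exactly and use $O(1)$ observations per step when it concentrates around a known mode. Bardenet et al. (2017) recenter Taylor proxies during the run, and Huggins et al. (2017) compress generalized linear models by polynomial approximation. Johndrow et al. (2015) study total variation approximations of data augmentation by minibatches. We know of no earlier result that reproduces the trajectory of a mixture's Gibbs sampler in sublinear amortized time without posterior concentration. The lower bounds of Johndrow et al. (2020) concern subsampling with a fixed collection of control variates, whereas our summaries are rebuilt from all the data as the chain moves.

Repeated recombination is due to Litterer & Lyons (2012), and our node-by-node comparison is Lindeberg's replacement argument. The forward–backward martingale decomposition is due to Lyons & Zheng (1988). Naor et al. (2006) used it to bound the displacement of stationary reversible chains. Theorem 1 combines it with entropy dissipation and a transport inequality to handle nonstationary starts and clusters that move at different speeds.

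**Open questions.** Can Evergreen I be made exact? Can Evergreen II run in near-linear memory? Does Theorem 1 have an analogue for stochastic EM, which is not reversible?
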